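# Safe pursuit by a force-limited double integrator among moving convex obstacles: the exact spacing threshold and the price of unknown bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barrier-based safeguards keep a learning pursuer away from moving obstacles, but they usually assume unlimited force and non-conflicting constraints. This paper determines when collision, velocity and force constraints can be met together. The pursuer is a double integrator in $\mathbb R^n$ with force limit $U$ and a matched disturbance bounded by $\bar d<U$. Any number of convex obstacles move arbitrarily at speed at most $\eta$ and stay at least $\Delta$ apart. The pursuer starts at rest, at least $\Delta/2$ away from them. We prove that safety for all time can be guaranteed if the speed limit exceeds $\eta$ and
$$\Delta>\frac{2\eta^2}{U-\bar d},$$
and cannot be guaranteed if either inequality is strictly reversed. We also find the exact threshold when $(\bar d,\eta)$ is only known to lie in a compact set. This ignorance raises the threshold by a factor below $5/4$, and $5/4$ is best possible. A sampled-data safeguard that accepts any nominal policy works at every spacing above the threshold. For one ball and no speed limit, ignorance costs nothing in the limit of fast sampling. Finally, for ball obstacles and known bounds, the same threshold permits capture to any prescribed accuracy, provided that the obstacles and the evader eventually move gently and the evader keeps clear of the obstacles.

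## I. Introduction

Pursuit-evasion (PE) games model interception, escort and surveillance tasks [1]. In traffic or in a crowd, the pursuer must also avoid other bodies whose future motion it cannot predict. It has to do so with limited speed and force, and in spite of disturbances.

Control barrier functions (CBFs) [2], [3] separate this requirement from the task. In particular, a safeguard added to a reinforcement learning (RL) policy keeps the system safe during learning [4]. Wang, Zhang, Xu, Wang and Guay [5] developed such a safeguard for a disturbed PE game with a velocity constraint and a moving obstacle, of which only the position and a speed bound are available. They identified conflict between constraints as a central difficulty, and proved safety when a Gram matrix of constraint gradients is positive definite near the common boundary. Later designs handle higher relative degree without a disturbance bound [6] or without a model [7].

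However, the guarantees in [4]–[7] impose no force limit. Moreover, a Gram condition fails wherever two active gradients are parallel, and it does not say whether safety is then impossible. With limited force, escaping from one obstacle builds up momentum that may carry the pursuer into the next. The underlying question is which environments admit a safe controller at all.

Several lines of work give sufficient conditions. Input-constrained CBFs have been constructed for cooperating robots [8], for several constraints [9] and for maneuvering obstacles [10]. Inevitable collision states [11] and reachable sets [12] test individual states or paths. Passive safety [13] only requires the robot to be at rest when it is hit. Reactive laws are proved safe for velocity-controlled robots [14], or under the hypothesis that obstacles are far enough apart to be met one at a time [15], [16]. To the best of our knowledge, the least spacing that makes safety possible for a robot with inertia has not been determined, even with known bounds.

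This paper determines that spacing for a disturbed double integrator. Its contributions are as follows.

1. In place of the sufficient conditions in [5], [9], [15], [16], we give a condition for safety under collision, velocity and force constraints that is necessary and sufficient up to the cases of equality (Theorems 1 and 2). It applies to the class of all convex obstacles and depends neither on their number nor on the dimension.
2. Compared with [5]–[7], which compensate for unknown bounds by unlimited force, we compute exactly what unknown bounds cost under a force limit. The cost is less than 25% of spacing, and this figure is sharp (Corollary 1). For a single ball without a speed limit, the cost vanishes with the sampling period (Theorem 3).
3. For balls and known bounds, we obtain capture with an arbitrarily small residual error at the same threshold, under the slowdown and clearance conditions of Assumption 3 (Theorem 4).

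Our plant is more special than the control-affine plant of [5], and we do not study the optimality of the learned policy. The design uses several known ideas: integral sliding modes with a delayed disturbance estimate [17], [18], set-membership adaptation [19], backup maneuvers [20], and enclosing a maneuver in a velocity-dependent ball [8]. The new step is to cap the speed at the smallest obstacle speed bound not yet refuted. The room needed against all remaining hypotheses, in all directions, then fits in one ball whose diameter matches a one-dimensional lower bound.

***Notations:*** $\|\cdot\|$ is the Euclidean norm, $\mathbb B$ is the closed unit ball, and $c_+=\max\{c,0\}$. The essential supremum of $\|d(t)\|$ is $\|d\|_\infty$. The letter $\omega$ denotes a unit vector. Throughout, $n\ge2$.

## II. Preliminaries and problem formulation

### A. Pursuer and obstacles

The pursuer is described by
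$$\dot x=v,\qquad \dot v=u+d,\qquad \|u\|\le U, \tag{1}$$
where $x,v,u,d\in\mathbb R^n$. The measurable disturbance $d$ may include a bounded unmodeled drift. For a disturbance bound $\bar d$, we call $A=U-\bar d$ the *force margin*.

The obstacles are finitely or countably many closed convex sets $O_i(t)$ with nonempty interior. They may translate, rotate and deform. The designer knows a nonempty compact set $\Theta\subset(0,U]\times(0,\infty)$ of candidate pairs $(A,\eta)$. Let $\underline A$ be the least $A$ and $\bar\eta$ the greatest $\eta$ occurring in $\Theta$. Known bounds correspond to a singleton $\Theta$.

**Assumption 1.** For some unknown $(A,\eta)\in\Theta$, we have $\|d\|_\infty\le U-A$ and
$$O_i(t')\subset O_i(t)+\eta(t'-t)\mathbb B\qquad\text{for all } i \text{ and } t'\ge t\ge0 .$$

**Assumption 2.** For a known $\Delta>0$, $\operatorname{dist}(O_i(t),O_j(t))\ge\Delta$ for all $i\ne j$ and $t\ge0$. Also, $v(0)=0$ and $\operatorname{dist}(x(0),O_i(0))\ge\Delta/2$ for all $i$.

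### B. Safety-aware pursuit-evasion game

The evader obeys $\dot x_e=v_e$, $\dot v_e=u_e$, and the PE error is $\xi=\operatorname{col}(x-x_e,\,v-v_e)$. A *scenario* consists of the initial state, the disturbance, and the motions of the obstacles and the evader.

**Definition 1.** A *causal controller* assigns to each scenario a measurable input with $\|u\|\le U$, such that scenarios agreeing on $[0,t]$ receive inputs agreeing almost everywhere on $[0,t]$.

This class includes well-posed deterministic adaptive, hybrid and learning controllers, even those that measure $d$ and the obstacle velocities. Our impossibility results cover the whole class. Our own controllers use only samples of $x$, $v$, the sets $O_i$ and the evader's state.

**Problem 1.** Given $U$, $\Delta$, $\Theta$ and a speed limit $V$, find a causal controller such that, in every scenario satisfying Assumptions 1 and 2,
$$x(t)\notin\operatorname{Int}O_i(t)\quad\text{and}\quad\|v(t)\|\le V\qquad\text{for all } i \text{ and } t\ge0 .$$

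Capture is added in Section V. We will show that Problem 1 is governed by the number
$$\Delta^\star(\Theta)=\max\left\{\frac{(\eta_1+s)^2}{2A_1}+\frac{(\eta_2-s)^2}{2A_2}\right\}, \tag{2}$$
where the maximum is over $(A_1,\eta_1),(A_2,\eta_2)\in\Theta$ and $0\le s\le\min\{\eta_1,\eta_2\}$. For a singleton, $\Delta^\star=2\eta^2/A$.

## III. Solution of the safety problem

Fix a sampling period $h>0$ and write $t_k=kh$, $x_k=x(t_k)$, $v_k=v(t_k)$. The controller maintains a planned velocity $p_k$, with $p_0=v(0)$.

### A. Design of the robust control

The difference $v_k-p_k$ is a sampled integral sliding variable. Put
$$\hat d_k=\frac{v_k-p_k}{h},\qquad \hat A_k=U-\|\hat d_k\| .$$
After choosing $p_{k+1}$ with $\|p_{k+1}-p_k\|\le h\hat A_k$, apply
$$u(t)=u_k:=\frac{p_{k+1}-p_k}{h}-\hat d_k,\qquad t\in[t_k,t_{k+1}). \tag{3}$$

**Lemma 1.** If $\|d\|_\infty\le U-A$, then for all $k$ we have $\hat A_k\ge A$, $\|u_k\|\le U$, and
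$$\|v(t)-p_{k+1}\|\le hU\qquad\text{on }[t_k,t_{k+1}]. \tag{4}$$

*Proof.* By (3), $p_{k+1}=v_k+hu_k$. Hence
$$v(t)-p_{k+1}=-(t_{k+1}-t)u_k+\int_{t_k}^t d .$$
Taking $t=t_{k+1}$ shows that $\hat d_{k+1}$ is the mean of $d$ over the step. Since $\hat d_0=0$, all $\hat A_k$ are at least $A$. Next, $\|u_k\|\le\hat A_k+\|\hat d_k\|=U$, and the displayed identity gives (4). ∎

**Remark 1.** In [5], the safeguard is designed first and the sliding mode term follows it. Here the order is reversed. The robust term $-\hat d_k$ uses only past data, so no algebraic loop arises, and the safeguard spends the force that remains.

### B. Design of the safeguard

Suppose $\Delta>\Delta^\star(\Theta)$ and $V>\bar\eta$. Define
$$\epsilon=\min\Big\{\frac{\Delta-\Delta^\star(\Theta)}5,\ \frac{\Delta^\star(\Theta)}{20}\Big\},\qquad M=\frac{4U(\bar\eta+hU)}{\underline A},$$
$$\Theta_0=\{(A,\eta+hU):(A,\eta)\in\Theta\}.$$
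Choose $h$ so small that
$$\Delta^\star(\Theta_0)\le\Delta-4\epsilon,\qquad hM\le\epsilon/2,\qquad \bar\eta+2hU\le V. \tag{5}$$
This is possible because $\Delta^\star(\Theta_0)\to\Delta^\star(\Theta)$ as $h\to0$, by compactness of $\Theta$.

The controller keeps a compact set $\Theta_k\subset\Theta_0$ of unrefuted hypotheses, and the speed cap
$$s_k=\min\{\mu:(a,\mu)\in\Theta_k\}.$$
For a direction of retreat $\omega$, define the available room and the required room by
$$\gamma_{i,k}(\omega)=\inf_{z\in O_i(t_k)}\omega^\top(x_k-z),\qquad \sigma_k(\omega)=\max_{(a,\mu)\in\Theta_k}\frac{\|\mu\omega-p_k\|^2}{2a}.$$
The barrier of obstacle $i$ is
$$\phi_{i,k}=\max_{\|\omega\|=1}\big[\gamma_{i,k}(\omega)-\sigma_k(\omega)\big]. \tag{6}$$
The maximum is finite because each obstacle lies in a half-space. It is attained because $\gamma_{i,k}$ is upper semicontinuous. Note that $\operatorname{dist}(x_k,O_i(t_k))\ge\phi_{i,k}$.

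**Algorithm 1.** At time $t_k$, let $u_{n,k}$ be any nominal acceleration, for example the output of an RL policy.

1. If $\phi_{i,k}<\epsilon$ for some $i$, the safeguard is *active* for that obstacle. Let $\omega_k$ attain (6), and set the target velocity $p_k^\circ=s_k\omega_k$. Otherwise, let $p_k^\circ$ be the projection of $p_k+hu_{n,k}$ onto $s_k\mathbb B$.
2. Obtain $p_{k+1}$ by moving from $p_k$ towards $p_k^\circ$ through the distance $\min\{h\hat A_k,\|p_k^\circ-p_k\|\}$. Apply (3).
3. At $t_{k+1}$, if the safeguard was active, record the apparent obstacle speed
$$m_{k+1}=\omega_k^\top p_{k+1}-\frac{\gamma_{i,k+1}(\omega_k)-\gamma_{i,k}(\omega_k)}{h}. \tag{7}$$
Otherwise set $m_{k+1}=0$. Update
$$\Theta_{k+1}=\{(a,\mu)\in\Theta_k:\ a\le\hat A_{k+1},\ \mu\ge m_{k+1}\}.$$

Thus $\Theta_k$ is stored through one running minimum and one running maximum. Lemma 3 below shows that the index $i$ in step 1 is unique.

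### C. Safety analysis

In this subsection Assumptions 1 and 2 and condition (5) hold. The pair $(A,\eta)$ is the one in Assumption 1, and $\eta_h=\eta+hU$.

**Lemma 2.** For all $k$, $(A,\eta_h)\in\Theta_k$ and
$$\|p_k\|,\ \|p_{k+1}\|\le s_k\le s_{k+1}\le\eta_h .$$

*Proof.* By (4) and Assumption 1, for all $i$ and $\omega$,
$$\gamma_{i,k+1}(\omega)\ge\gamma_{i,k}(\omega)+h(\omega^\top p_{k+1}-\eta_h). \tag{8}$$
So $m_{k+1}\le\eta_h$. Together with $\hat A_{k+1}\ge A$, this shows that $(A,\eta_h)$ is never removed. The sets $\Theta_k$ decrease, so $s_k$ is nondecreasing and at most $\eta_h$. Finally, $p_0=0$, and $p_{k+1}$ is a convex combination of $p_k$ and $p_k^\circ\in s_k\mathbb B$. ∎

The next lemma takes the place of a Gram condition.

**Lemma 3.** At each $k$, all obstacles except at most one satisfy $\phi_{i,k}\ge2\epsilon$. At $k=0$ there is no exception.

*Proof.* Write $s=s_k$, $p=p_k$ and
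$$F=\max_{\Theta_k}\frac{(\mu+s)^2}{2a},\qquad B=\max_{\Theta_k}\frac{(\mu-s)^2}{2a},\qquad y=x_k+\frac{F-B}{2s}\,p .$$
Since $s\le\mu$ on $\Theta_k$, (2) and (5) give $F+B\le\Delta-4\epsilon$.

Let $c=-\omega^\top p/s\in[-1,1]$. From $\|p\|\le s$ we get
$$\|\mu\omega-p\|^2\le\mu^2+2c\mu s+s^2=\tfrac{1+c}2(\mu+s)^2+\tfrac{1-c}2(\mu-s)^2 .$$
Therefore $\sigma_k(\omega)\le\frac{1+c}2F+\frac{1-c}2B$, which yields
$$\gamma_{i,k}(\omega)-\sigma_k(\omega)\ge\inf_{z\in O_i(t_k)}\omega^\top(y-z)-\frac{F+B}2 .$$

Suppose $\operatorname{dist}(y,O_i(t_k))\ge\Delta/2$, and let $\omega$ point to $y$ from its nearest point in $O_i(t_k)$. By convexity, the infimum equals that distance, so $\phi_{i,k}\ge2\epsilon$. By Assumption 2, at most one obstacle is closer than $\Delta/2$ to $y$. At $k=0$ we have $y=x(0)$, and none is. ∎

**Lemma 4.** For all $i$ and $k$, $\phi_{i,k+1}\ge\phi_{i,k}-hM$. If the safeguard is active for $i$ at step $k$, then
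$$\phi_{i,k+1}\ge\phi_{i,k}+h(s_k-m_{k+1})\ge\phi_{i,k}-h(s_{k+1}-s_k). \tag{9}$$

*Proof.* Fix a maximizer $\omega$ in (6) at step $k$, and let $\bar\mu=\bar\eta+hU$. By (8), $\gamma_i(\omega)$ falls by at most $2h\bar\mu$ during the step. Since $\Theta_{k+1}\subset\Theta_k$ and $\|p_{k+1}-p_k\|\le hU$, the value $\sigma(\omega)$ rises by at most $2hU\bar\mu/\underline A$. The sum is at most $hM$.

Now let the safeguard be active, with $\omega=\omega_k$. Put $q=s_k\omega-p_k$ and $q^+=s_k\omega-p_{k+1}$. Then $\omega^\top q\ge0$, and $q^+=\lambda q$ for some $\lambda\in[0,1]$. Moreover, either $q^+=0$ or $\|q\|-\|q^+\|=h\hat A_k$.

Every $(a,\mu)\in\Theta_k$ has $a\le\hat A_k$ and $\mu\ge s_k$. Hence
$$\begin{aligned}\|\mu\omega-p_k\|^2-\|\mu\omega-p_{k+1}\|^2&=\|q\|^2-\|q^+\|^2+2(\mu-s_k)(1-\lambda)\,\omega^\top q\\&\ge2ha\|q^+\|\ \ge\ 2ha\,(s_k-\omega^\top p_{k+1}).\end{aligned}$$
It follows that $\sigma_{k+1}(\omega)\le\sigma_k(\omega)-h(s_k-\omega^\top p_{k+1})$. Combining this with (7) gives the first inequality in (9). The second follows from $m_{k+1}\le s_{k+1}$. ∎

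**Theorem 1.** Let $\Delta>\Delta^\star(\Theta)$ and $V>\bar\eta$, and let $h$ satisfy (5). Under Assumptions 1 and 2, Algorithm 1 with any nominal policy guarantees
$$\operatorname{dist}(x(t),O_i(t))\ge\epsilon/8,\qquad\|v(t)\|\le\eta+2hU\le V,\qquad\|u(t)\|\le U$$
for all $i$ and $t\ge0$. In particular, it solves Problem 1.

*Proof.* See Appendix A. ∎

### D. Necessity of the threshold

**Theorem 2.** If $\Delta<\Delta^\star(\Theta)$ or $V<\bar\eta$, no causal controller solves Problem 1. This remains true if the initial clearance is raised to any $\rho\ge\Delta/2$ and the obstacles are at most two translating balls of a sufficiently large common radius. When $\Delta<\Delta^\star(\Theta)$, it also remains true without a speed limit.

*Proof.* See Appendix B. ∎

**Remark 2.** By Theorems 1 and 2, an arbitrary crowd of deforming convex bodies needs no more spacing than two large balls moving along a line. A speed limit far above $\bar\eta$ does not reduce the spacing. The threshold concerns the whole class of obstacles, so a smaller spacing may suffice for balls of a prescribed small radius. We do not decide the cases of equality.

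## IV. The price of unknown bounds

### A. Many obstacles

Let $\Lambda=\max_\Theta\eta^2/A$. If the controller were told which pair in $\Theta$ is valid, the worst-case threshold would be $2\Lambda$.

**Corollary 1.** For every $\Theta$,
$$2\Lambda\le\Delta^\star(\Theta)<\tfrac52\Lambda .$$
The lower bound is attained if all pairs share the same $\eta$, or the same $A$. For $\Theta=\{(A,\sqrt{\Lambda A}):\kappa U\le A\le U\}$ with $0<\kappa\le1$,
$$\Delta^\star(\Theta)=\Big(2+\tfrac12(1-\sqrt\kappa)^2\Big)\Lambda. \tag{10}$$
Hence the constant $5/2$ cannot be lowered.

*Proof.* For the lower bound, take both pairs in (2) equal to a maximizer of $\eta^2/A$, and $s=\eta$. The expression in (2) is at most
$$\tfrac\Lambda2\big[(1+s/\eta_1)^2+(1-s/\eta_2)^2\big]<\tfrac52\Lambda. \tag{11}$$
It is also at most $(\bar\eta^2+s^2)/\underline A\le2\bar\eta^2/\underline A$. This equals $2\Lambda$ when one coordinate is constant on $\Theta$.

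For the last set, the expression in (2) equals the left side of (11). It is convex in $s$, so only the endpoints matter. The choices $s=0$ and $s=\eta_2\le\eta_1$ give at most $2\Lambda$. The choice $s=\eta_1\le\eta_2$ is best when $\eta_1/\eta_2=\sqrt\kappa$, which gives (10). ∎

**Remark 3.** Take $\Lambda=2\Delta/5$ in (10) and suppose $V>\sqrt{\Lambda U}$. We obtain one controller that is safe whenever
$$\tfrac52\eta^2\le\Delta\,(U-\bar d)\qquad\text{and}\qquad\bar d\le(1-\kappa)U,$$
where $\kappa>0$ can be chosen as small as desired. The extra spacing has a simple cause. A pursuer drifting between two slow obstacles needs room ahead, in case a strong disturbance weakens its braking. It also needs room behind, in case the obstacles turn out to be fast.

### B. A single ball

The extra cost disappears when there is only one ball and no speed limit. Let the ball have center $x_o$ and radius $r>0$, and put $\zeta=x-x_o$. For $\|\zeta\|\ge r$ define
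$$H_A(\zeta,v)=\max\Big\{\omega^\top v+\sqrt{2A(\omega^\top\zeta-r)}:\ \|\omega\|=1,\ \omega^\top\zeta\ge r\Big\}.$$
Consider the evasive law consisting of (3) and
$$p_{k+1}=p_k+h\hat A_k\,\omega_k,\qquad\text{where }\omega_k\text{ attains }H_{\hat A_k}(\zeta(t_k),p_k). \tag{12}$$
It uses no prior information on the disturbance or on the obstacle speed.

**Theorem 3.** Let $A\in(0,U]$ and $\eta\ge0$, and take any initial state with $\|\zeta(0)\|\ge r$. Consider all scenarios with $\|d\|_\infty\le U-A$ and $\|\dot x_o\|_\infty\le\eta$.

1. If $\eta+hU\le H_A(\zeta(0),v(0))$, then (12) keeps $\|\zeta(t)\|\ge r$ for all $t\ge0$.
2. If $\eta>H_A(\zeta(0),v(0))$, then every causal controller, even one that knows $(A,\eta)$, violates this constraint in some scenario.

*Proof.* See Appendix C. ∎

Thus one law attains the maximal safe set for all pairs $(A,\eta)$ at once, up to the sampling term $hU$, although the best escape direction depends on the pair.

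## V. Safe capture

Let $\Theta=\{(A,\eta)\}$ and $\Delta>2\eta^2/A$.

**Assumption 3.** The obstacles are balls with centers $c_i(t)$ and fixed radii. After some unknown time, for all $i$,
$$\|\dot c_i\|\le\frac\eta{10},\qquad\frac{\|v_e\|}{\eta}+\frac{\|u_e\|}{A}\le\frac1{10},\qquad\operatorname{dist}(x_e,O_i)\ge\Delta .$$

### A. Design of the nominal policy

Put
$$\tau=\eta_h/A,\qquad L=\eta_h^2/A,\qquad y_k=x_k+\tau p_k,\qquad y^e_k=x_e(t_k)+\tau v_e(t_k).$$
Then $2L<\Delta$ and $\epsilon\le L/10$. The barriers remain positive (Appendix A), so (6) reduces to
$$\phi_{i,k}=\operatorname{dist}(y_k,O_i(t_k))-\frac{\eta_h^2+\|p_k\|^2}{2A}. \tag{13}$$
The nominal policy steers $y_k$ by a velocity command $w_k$, through $u_{n,k}=(w_k-p_k)/(\tau+h)$.

Call step $k\ge1$ *calm* if $y^e$ and all centers have moved by at most $h\eta_h/10$ since step $k-1$, and $y^e_k$ is at least $L$ from every obstacle. The policy has two modes.

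**Recovery** is entered at $k=0$ and at every step that is not calm. It applies the first applicable rule:

- (R1) If $\|p_k\|>\eta_h/2$, set $w_k=0$.
- (R2) If $\operatorname{dist}(y_k,O_i)<0.9L$ for some $i$, let $w_k$ have length $\eta_h/2$ and the direction of $y_k-c_i(t_k)$.
- (R3) Otherwise set $w_k=0$, place a guide point at $q_k=y_k$, and switch to pursuit.

**Pursuit** updates the guide and sets $w_k=(q_k-y_k)/h$. The guide follows a moving-frame version of the Bug algorithm [21], with relative speed $W=\eta_h/3$.

- *Approach.* Obtain $q_k-y^e_k$ by shortening $q_{k-1}-y^e_{k-1}$ by $hW$, or to zero if it is shorter.
- *Detour.* Suppose an approach step ends with $\operatorname{dist}(q_k,O_i)\le0.8L$. Take the segment from $q_k$ towards $y^e_k$, up to its first point at distance $L$ from $O_i$. Replace any part inside the sphere about $c_i(t_k)$ through $q_k$ by a shortest great-circle arc. Attach this path rigidly to $c_i$, traverse it in steps of length $hW$ (the last may be shorter), and then resume the approach.

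### B. Safety and stability analysis

**Theorem 4.** Let $\Theta=\{(A,\eta)\}$, $\Delta>2\eta^2/A$ and $V>\eta$, and suppose Assumptions 1–3 hold. Let $h$ satisfy (5), $hU\le\eta_h/15$ and $h\le\tau/100$. Then Algorithm 1 with the above nominal policy has all the properties in Theorem 1, and
$$\limsup_{t\to\infty}\|\xi(t)\|\le Ch,$$
where $C$ depends only on $A$, $\eta$ and $U$.

*Proof.* See Appendix D. ∎

**Remark 4.** The scenarios in Theorem 2 cause a violation in finite time. The balls may then stop, and the evader may rest far away. So the conditions on $\Delta$ and $V$ remain sharp under Assumption 3. The constant $1/10$ is not optimized, and we do not claim capture against obstacles that use their full speed forever.

## VI. Numerical example

The following values are evaluations of (2). Let $U=5\ \mathrm{m/s^2}$ and consider two hypotheses.

| Hypothesis | $\bar d$ (m/s²) | $\eta$ (m/s) | Threshold (m) |
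|---|---|---|---|
| Strong wind, slow obstacles | 4 | 1 | 2 |
| Light wind, fast obstacles | 1 | 2 | 2 |
| One of the two, unknown which | – | – | 2.125 |

The last value is attained at $s=1$, where (2) gives $\frac{(1+1)^2}{2}+\frac{(2-1)^2}{8}$. Take $V>2$ m/s. At a spacing of $2.1$ m, each hypothesis admits a safe controller, but no controller is safe under both, however it learns. At $2.13$ m, Algorithm 1 with small $h$ is safe under both, among any number of convex obstacles.

## VII. Conclusion

This paper determined the spacing of moving convex obstacles above which a disturbed double integrator can meet collision, velocity and force constraints for all time. The threshold is $2\eta^2/(U-\bar d)$ for known bounds and is given by (2) for uncertain bounds. A sampled-data safeguard works at every larger spacing with any nominal policy. For balls and known bounds, it also permits capture under Assumption 3. Exact thresholds for acceleration-limited obstacles, for higher relative degree, and for capture without a slowdown remain open.

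## Appendix A: Proof of Theorem 1

The bounds on $u$ and $v$ follow from Lemmas 1 and 2. Note that $h\eta_h\le hM/4\le\epsilon/8$.

Suppose $\phi_{i,k}<\epsilon$. By Lemma 3, $\phi_{i,0}\ge2\epsilon$, so there is a last $j<k$ with $\phi_{i,j}\ge\epsilon$. Lemma 4 gives $\phi_{i,j+1}\ge\epsilon/2$. At steps $j+1,\dots,k-1$, obstacle $i$ is the only one with barrier below $\epsilon$, by Lemma 3. The safeguard is therefore active for $i$, and summing (9) gives
$$\phi_{i,k}\ge\epsilon/2-h(s_k-s_{j+1})\ge\epsilon/2-h\eta_h\ge3\epsilon/8 .$$
Thus $\operatorname{dist}(x_k,O_i(t_k))\ge\phi_{i,k}\ge3\epsilon/8$ for all $i$ and $k$. Within a step, the distance falls by at most $h(\eta+\|v\|_\infty)\le2h\eta_h\le\epsilon/4$. ∎

## Appendix B: Proof of Theorem 2

Let $x(0)=0$. Write $x^1,v^1$ for the first coordinates and $\mathbf e$ for the first basis vector. All centers will move on the first axis, and $d$ will be parallel to it. Up to any time $T_0$, the pursuer is then within $UT_0^2/2$ of the axis.

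Given $\delta>0$ and $T_0$, choose the radius $R$ so large that
$$(R-\delta)^2+(UT_0^2/2)^2<R^2. \tag{14}$$
Then a collision occurs whenever $x^1$ lies exactly $\delta$ beyond the near pole of a ball at some time $t\le T_0$.

**Case 1: $V<\bar\eta$.** Take $d=0$ and one ball behind the pursuer, with near pole at $-\rho+\bar\eta t$. Let $\delta=1$ and $T_0=(\rho+1)/(\bar\eta-V)$. If the speed limit is respected, then $x^1(t)\le Vt$, and a collision occurs by time $T_0$.

**Case 2: $\Delta<\Delta^\star(\Theta)$.** Let $(A_1,\eta_1)$, $(A_2,\eta_2)$ and $s$ attain (2). Choose $\delta>0$ so small that the numbers
$$F=\frac{(\eta_1+s-\delta)_+^2}{2A_1},\qquad B=\frac{(\eta_2-s-\delta)_+^2}{2A_2}$$
satisfy $F+B>\Delta+2\delta$. Put
$$\eta_0=\min\{\eta_1,\eta_2\},\qquad T=\frac{\Delta+2\delta}{\delta},\qquad T_0=\frac\rho{\eta_0}+T+\frac{2\bar\eta}{\underline A},$$
and choose $R$ by (14). Place two balls on opposite sides of the pursuer, with near poles $b_-(0)=-\rho$ and $b_+(0)=\rho$. Suppose a causal controller avoids collision in every admissible scenario. By continuity, in each scenario below,
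$$b_-(t)-\delta<x^1(t)<b_+(t)+\delta\qquad(t\le T_0). \tag{15}$$

First let $d=0$. Move both balls inward at speed $\eta_0$ until $b_+-b_-=\Delta$. Then move both with velocity $s\mathbf e$ for a time $T$. This history is consistent with both pairs. During the drift, $x^1-b_-$ stays in an interval of length $\Delta+2\delta$. By the mean value theorem, $|v^1(t_*)-s|\le\delta$ at some time $t_*$ of the drift.

At $t_*$, the two positive numbers $b_++\delta-x^1$ and $x^1-b_-+\delta$ sum to less than $F+B$. So one of the following applies. We change the scenario only after $t_*$, which by causality leaves the state at $t_*$ unchanged.

- *$b_++\delta-x^1<F$.* Give both balls the velocity $-\eta_1\mathbf e$, and set $d=(U-A_1)\mathbf e$. The function $x^1-b_+$ has initial slope at least $\eta_1+s-\delta$ and second derivative at least $-A_1$. It rises by at least $F$ within time $2\eta_1/A_1$.
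- *$x^1-b_-+\delta<B$.* Give both balls the velocity $\eta_2\mathbf e$, and set $d=-(U-A_2)\mathbf e$. The function $b_--x^1$ has initial slope at least $\eta_2-s-\delta$ and second derivative at least $-A_2$. It rises by at least $B$ within time $\eta_2/A_2$.

The first scenario obeys $(A_1,\eta_1)$ and the second obeys $(A_2,\eta_2)$. Both keep the spacing at least $\Delta$, and both contradict (15). ∎

## Appendix C: Proof of Theorem 3

We first show that the best escape direction for a larger margin also serves every smaller margin.

**Lemma 5.** Let $0<A\le A'$ and $\|\zeta\|\ge r$, and let $\omega'$ attain $H_{A'}(\zeta,v)$. Then some $\omega$ attaining $H_A(\zeta,v)$ satisfies $A'\omega^\top\omega'\ge A$.

*Proof.* If $A=A'$ or $\|\zeta\|=r$, take $\omega=\omega'$. Otherwise let $\hat\zeta=\zeta/\|\zeta\|$. Since $\omega'$ is optimal, there is a unit vector $b\perp\zeta$ such that
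$$v=v_1\hat\zeta+v_2b,\quad v_2\ge0,\qquad\omega'=\cos\theta'\,\hat\zeta+\sin\theta'\,b,\quad0\le\theta'<\pi/2 .$$
A maximizer for $A$ can be taken in the same form, with an angle $\theta$. Writing $\Gamma(\theta)=\|\zeta\|\cos\theta-r$, this angle maximizes
$$v_1\cos\theta+v_2\sin\theta+\sqrt{2A\,\Gamma(\theta)} .$$
The square root has infinite slope at zero, so $\Gamma(\theta),\Gamma(\theta')>0$. Adding the optimality inequalities for $\theta$ and $\theta'$ gives $\Gamma(\theta')\ge\Gamma(\theta)$, that is, $\theta'\le\theta$. If $\theta'=\theta$ we are done, so assume $\theta'<\theta$.

Stationarity at $\theta$ reads
$$\|\zeta\|\sqrt{A/(2\Gamma(\theta))}=-v_1+v_2\cot\theta .$$
If $\theta'>0$, the same equation holds for $(A',\theta')$. If $\theta'=0$, optimality forces $v_2=0$ and $\|\zeta\|\sqrt{A'/(2\Gamma(0))}\ge-v_1$. In both cases $A'/\Gamma(\theta')\ge A/\Gamma(\theta)$. Hence
$$\frac A{A'}\le\frac{\Gamma(\theta)}{\Gamma(\theta')}\le\frac{\cos\theta}{\cos\theta'}\le\cos(\theta-\theta')=\omega^\top\omega'.\qquad∎$$

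**Part 1.** Assume inductively that $\|\zeta(t_k)\|\ge r$ and $H_A(\zeta(t_k),p_k)\ge\eta_h=\eta+hU$. Lemmas 1 and 5, with $A'=\hat A_k$, give a maximizer $\omega$ for $A$ with $\omega^\top(p_{k+1}-p_k)\ge hA$.

Put $\gamma(t)=\omega^\top\zeta(t)-r$, and $\beta_j=(\eta_h-\omega^\top p_j)_+$ for $j=k,k+1$. Then $\gamma(t_k)\ge\beta_k^2/(2A)$ and $\beta_{k+1}\le(\beta_k-hA)_+$. By (4), $\dot\gamma\ge-\beta_{k+1}$ during the step. So on $[t_k,t_{k+1}]$,
$$\gamma(t)\ge\frac{\beta_k^2}{2A}-h\beta_{k+1}\ge\frac{\beta_{k+1}^2}{2A}\ge0 .$$
This proves safety during the step and the inductive claim at $k+1$.

**Part 2.** Write $\zeta_0=\zeta(0)$, $v_0=v(0)$ and $\varrho(T)=r+\eta T-AT^2/2$. We claim that
$$\|\zeta_0+Tv_0\|<\varrho(T)\qquad\text{for some }T>0. \tag{16}$$
Otherwise the convex function $\|\zeta_0+Tv_0\|-\varrho(T)$ has a nonnegative minimum on $[0,\infty)$, at some $T_*$. The optimality condition provides a subgradient $\chi$ of the norm at $\zeta_0+T_*v_0$ such that
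$$\chi^\top(\zeta_0+Tv_0)-\varrho(T)\ge0\qquad\text{for all }T\ge0 .$$
If $\|\chi\|<1$, then $\zeta_0=-T_*v_0$. Adding a vector orthogonal to $\zeta_0$ then makes $\chi$ a unit vector without changing the inequality. Nonnegativity of this quadratic gives $\chi^\top\zeta_0\ge r$ and $\eta-\chi^\top v_0\le\sqrt{2A(\chi^\top\zeta_0-r)}$. This contradicts $\eta>H_A(\zeta_0,v_0)$ and proves (16).

Fix $T$ as in (16). We use extremal aiming [22] on $Z(t)=\zeta(t)+(T-t)v(t)$, which satisfies
$$\dot Z=-\dot x_o+(T-t)(u+d).$$
The function $\varrho$ is concave and positive at $0$ and $T$. So there is $\delta>0$ with $\varrho\ge2\delta$ on $[0,T]$ and $\|Z(0)\|\le\varrho(T)-\delta$.

Partition $[0,T]$ into intervals $I_j=[\tau_j,\tau_{j+1}]$, and let $Z_j=Z(\tau_j)$. On $I_j$ set $\dot x_o=\eta\omega_j$ and $d=-(U-A)\omega_j$, where $Z_j=\|Z_j\|\omega_j$. By causality, this defines a scenario interval by interval. Put
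$$P_j=\int_{I_j}\big[\eta+(U-A)(T-t)\big]dt,\qquad Q_j=\int_{I_j}U(T-t)\,dt .$$
Then
$$\|Z_{j+1}\|\le\big|\|Z_j\|-P_j\big|+Q_j\le\max\{\|Z_j\|-(P_j-Q_j),\ P_j+Q_j\}.$$
Here $P_j-Q_j=\varrho(T-\tau_j)-\varrho(T-\tau_{j+1})$, and $P_j+Q_j\le\delta$ for a fine partition. Induction gives $\|Z_j\|\le\varrho(T-\tau_j)-\delta$. At time $T$ this reads $\|\zeta(T)\|\le r-\delta$. ∎

## Appendix D: Proof of Theorem 4

Safety follows from Theorem 1. Put $\nu=\eta_h/10$, and note that $\nu+hU\le\eta_h/6$ and $h\eta_h\le L/100$. By Assumption 3, the point $x_e+\tau v_e$ eventually has speed at most $\nu$ and clearance at least $\Delta-L/10>L$. So all sufficiently late steps are calm.

Suppose the safeguard is inactive, $\|w_k\|\le\eta_h/2$ and $\|w_k-p_k\|\le\eta_h$. Then $\|u_{n,k}\|\le A$ and the speed cap is respected, so the nominal command is executed unchanged. By (4),
$$p_{k+1}=\frac{\tau p_k+hw_k}{\tau+h},\qquad\|y_{k+1}-y_k-hw_k\|\le h^2U. \tag{17}$$
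Such a step preserves the inequality $\|p\|\le\eta_h/2$. When this inequality holds, the subtracted term in (13) is at most $0.625L$. A clearance of $0.75L$ for $y_k$ then keeps the safeguard inactive.

**Step 1: recovery ends once all steps are calm.**

- While the safeguard is active for $i$, we have $m_{k+1}\le\nu+hU$. By (9), $\phi_i$ rises by at least $5h\eta_h/6$ per step. By Lemmas 3 and 4, the other barriers are at least $2\epsilon-hM>\epsilon$ at the next step. Hence the safeguard becomes inactive.
- Under (R1), $\|p\|$ decays geometrically. The subtracted term in (13) falls by at least $\frac{h\eta_h}{4}\frac{\tau^2}{(\tau+h)^2}\ge h\eta_h/5$, while each distance falls by at most $h\eta_h/6$. All barriers rise, so the safeguard stays inactive until $\|p\|\le\eta_h/2$.
- Under (R2), the distance to $O_i$ rises by at least $h\eta_h/3$. By (17) and convexity of $\|\cdot\|^2$, the subtracted term rises by at most $h\eta_h/8$. All other obstacles remain farther than $\Delta-0.9L-h\eta_h>L$. So the safeguard stays inactive.

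Thus (R3) is reached after finitely many steps.

**Step 2: the guide is tracked.** Every step of the pursuit mode is calm, so the guide moves by at most $h(W+\nu)$ per step. During an approach, its clearance is at least $0.8L-h(W+2\nu)$. During a detour, its distance to $O_i$ lies between its initial value and $L$. Its distance to every other obstacle is then at least $\Delta-L>L$.

Inductively, (17) gives $\|y_k-q_{k-1}\|\le h^2U$ and $\|p_k\|\le\eta_h/2$. Therefore
$$\|w_k\|\le W+\nu+hU\le\eta_h/2,$$
and $y_k$ has clearance at least $0.8L-h\eta_h>0.75L$. The safeguard is inactive and (17) applies again, which closes the induction.

**Step 3: the guide reaches $y^e$.** An approach step reduces $\|q-y^e\|$ by $hW$, or to zero.

Consider a detour whose straight segment has length $\ell\ge0.2L$. An arc is at most $\pi/2$ times its chord, so the detour lasts at most $\pi\ell/(2W)+h$. In the frame of $c_i$, the guide ends $\ell$ closer to the position that $y^e$ had at the start. In that frame, $y^e$ moves by at most
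$$2\nu\Big(\frac{\pi\ell}{2W}+h\Big)=0.3\pi\ell+0.2h\eta_h\le0.96\,\ell .$$
So each detour reduces $\|q-y^e\|$ by at least $0.008L$. After finitely many steps $q_k=y^e_k$. This equality persists, because $y_k^e$ has clearance at least $L$.

**Step 4: the error bound.** For large $k$, $\|y_{k+1}-y^e_k\|\le h^2U$. Let $\xi_x=x-x_e$. By (4), on $[t_k,t_{k+1}]$,
$$\|\xi_x+\tau\dot\xi_x\|\le h\|v\|_\infty+\tau hU+h^2U+h\nu\le C_0h,$$
where $C_0$ depends only on $A$, $\eta$ and $U$. Hence $\limsup\|\xi_x\|\le C_0h$ and $\limsup\|\dot\xi_x\|\le2C_0h/\tau$. Since $\tau\ge\eta/A$, the theorem follows. ∎
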